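# Recovery of quantum processes from an optimal number of Clifford measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that $O(rn^2)$ expectation values, obtained from random stabilizer inputs and random Pauli observables, determine all quantum channels of Kraus rank at most $r$ on a multi-qubit system of dimension $n$. This matches the number of parameters. The reconstruction is a convex program, and it tolerates arbitrary noise and deviations from low rank. The previous guarantee in this ancilla-free model, due to Kliesch, Kueng, Eisert and Gross, needs order $rn^2\ln n$ settings drawn from 4-designs and left the Clifford case open. We also remove the logarithm under their original hypotheses. For a general observable rotated by Clifford unitaries, our bound contains a spectral flatness factor, and we show that this factor cannot be avoided.

## 1 Introduction

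A quantum channel on $\mathbb C^n$ has about $n^4$ parameters, but only of order $rn^2$ if its Kraus rank is $r$. Well-implemented gates are close to rank one. It is therefore natural to ask whether of order $rn^2$ simple experiments suffice to reconstruct such channels.

### 1.1 Motivation of the measurement model

We use the model of Kliesch, Kueng, Eisert and Gross [1]. A setting consists of a pure input state and an observable on the output, and it yields one noisy expectation value. The main theorem of Ref. [1] gives uniform recovery from $Crn^2\ln n$ settings when inputs and observables come from 4-designs.

For qubits one would rather use the Clifford group, which is a 3-design [2] but not a 4-design [3]. The outlook of Ref. [1] asks whether this is possible. The proof there needs every difference of two low-rank channels to be visible in a constant fraction of the settings. That fails for stabilizer inputs and Pauli observables: the identity channel and a Pauli gate agree on all but an $O(1/n)$ fraction of them.

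### 1.2 Our contribution

1. For stabilizer inputs and Pauli observables, $Crn^2$ settings give uniform, stable and robust recovery. Any Clifford orbit of inputs and any unitary 3-design orbit of an observable can be used, at the cost of a flatness factor $\kappa$ that equals one for Pauli observables.
2. Under the 4-design hypotheses of Ref. [1], $Crn^2$ settings suffice for every observable and every dimension.
3. The order $rn^2$ is optimal, and the factor $\kappa$ is necessary in general. Products of Pauli eigenstates require polynomially more settings than general stabilizer inputs.

### 1.3 Related work

Ref. [1] is the closest work, and we know of no later improvement in its model. Flammia et al. [4] recover channels from $rn^2\,\mathrm{polylog}(n)$ Pauli coefficients of the Choi matrix. Without an ancilla, each coefficient combines $n$ pure-input settings. Roth et al. [5] recover unitary gates from $O(n^2\ln n)$ average fidelities with Clifford gates, which are a different kind of data. Gutoski and Johnston [6] study identifiability from general interactive observables. Recent work on the number of channel uses [7] concerns a different resource from the number of expectation values.

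For rank-one measurements of a matrix, Kueng, Zhu and Gross [8] prove that $O(r^3n\ln n)$ stabilizer states suffice. Gilles [9] treats general 3-designs, and Huang and Li [10] remove the logarithm for 4-designs. These results do not cover our measurement operators, which are tensor products and can have rank $n$. Sources of proof ideas are credited in Section 3.

### 1.4 Notation and terminology

Throughout, $n\ge2$ and $1\le r\le n^2$. The letters $C,c$ denote positive universal constants that may change from line to line, and $\lesssim$ hides such a constant. Schatten norms are $\|\cdot\|_p$. We write $\psi=|\psi\rangle\langle\psi|$ for a pure state and $X_\pm$ for the positive and negative parts of a Hermitian matrix.

The Choi matrix is $J(T)=\sum_{ij}T(|i\rangle\langle j|)\otimes|i\rangle\langle j|$. A map is a channel if and only if $J(T)\succeq0$ and $\operatorname{Tr}_1J(T)=\mathbb 1$. Its Kraus rank is the rank of $J(T)$. The *model mismatch* $\sigma_r(T)$ is the sum of all but the $r$ largest eigenvalues of $J(T)$.

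A random state is a $t$-design if $\mathbb E\,\psi^{\otimes t}$ has its Haar value. A random unitary is a $t$-design if $\mathbb E\,U^{\otimes t}\otimes\bar U^{\otimes t}$ does.

## 2 Results

### 2.1 Measurement model

Fix a traceless Hermitian $A_0\neq0$. A nonzero trace would only shift the data by a known amount. Let $A=UA_0U^\dagger$, where $U$ is independent of the input $\psi$. From $m$ independent copies $(A_i,\psi_i)$ we obtain
$$y=\mathcal A(T_0)+e,\qquad \mathcal A(T)_i=\operatorname{Tr}[A_iT(\psi_i)],$$
where $e\in\mathbb R^m$ is arbitrary.

**Definition 1 (Ensembles).** The ensemble is

- *4-generic* [1] if both $\psi$ and $U$ are 4-designs;
- *of Clifford type* if $U$ is a 3-design, and either $\psi$ is a 4-design or $n=2^L$ and the law of $\psi$ is invariant under the Clifford group.

The *flatness factor* is
$$\kappa=\frac{\|A_0\|_1\|A_0\|_\infty}{\|A_0\|_2^2}\in[1,\sqrt n].$$

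Uniform stabilizer inputs with uniform non-identity Pauli observables are of Clifford type with $\kappa=1$, since the signs of the observables are immaterial. One has $\kappa\le2$ for the traceless part of any projector and for equally spaced spectra.

### 2.2 Reconstructions

We consider the three programs analysed in Ref. [1]. The *CPT-fit*, proposed in Ref. [11], minimizes $\|\mathcal A(T)-y\|_{\ell_q}$ over channels. The *trace norm* and *diamond norm reconstructions* minimize $\|J(T)\|_1$ and $\|T\|_\diamond$, respectively, over hermiticity and trace preserving maps with $\|\mathcal A(T)-y\|_{\ell_q}\le\eta$.

### 2.3 Noiseless case

**Theorem 2 (Uniform recovery).** Suppose that one of the following holds:

- (I) the ensemble is 4-generic and $m\ge Crn^2$;
- (II) the ensemble is of Clifford type and $m\ge C\kappa rn^2$.

Then all three programs, with $\eta=0$, recover every channel $T_0$ of Kraus rank at most $r$ exactly from $\mathcal A(T_0)$. The failure probability over the settings is at most $e^{-cm}$ in case (I) and at most $e^{-cm/(rn)}$ in case (II).

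### 2.4 Stability and robustness

**Theorem 3 (Error bound).** Under the same hypotheses and with the same probabilities, the following holds for all channels $T_0$, all $e$ and all $p\in[1,2]$. Let $q\ge1$ in case (I) and $q\ge2$ in case (II), and let $\eta\ge\|e\|_{\ell_q}$. Every solution $\hat T$ of any of the three programs satisfies
$$\|J(\hat T-T_0)\|_p\le\frac{4\,\sigma_r(T_0)}{r^{1-1/p}}+C\,\frac{n^2r^{1/p-1/2}}{m^{1/q}\|A_0\|_2}\,\eta .\tag{1}$$

*Remarks.*

i) Theorem 2 is the case $\sigma_r(T_0)=\eta=0$. For the CPT-fit one may always take $\eta=\|e\|_{\ell_q}$.

ii) The bound (1) has the same form as that of Ref. [1]. Removing the logarithm thus costs only constants in the error, and so does passing to Clifford measurements when $q\ge2$.

iii) Ref. [1] treats the diamond norm reconstruction only for exactly low-rank channels. Theorem 3 also allows a model mismatch there.

### 2.5 Optimality

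**Proposition 4 (Lower bounds).**

(a) If $\mathcal A$ is injective on the channels of Kraus rank at most $r$, then $m\ge rn^2/2$.

(b) For every $C'$ there is $\delta>0$ with the following property. Let $n=2^L\ge4$, $2\le r\le n$ and $1\le t\le\sqrt{\delta n}$. Take uniform Clifford unitaries and uniform stabilizer inputs. There is an $A_0$ with $t/3\le\kappa\le4t$ such that, if $m\le\delta trn^2$, then with probability at least $0.9$ no reconstruction from $(y,\eta)$ satisfies (1) for $p=q=2$, even with both constants replaced by $C'$.

(c) Let the inputs be products of $L$ independent uniform Pauli eigenstates, and let the observables be arbitrary. If $m\le n^{2+\log_2(6/5)}/10$, then with probability at least $0.9$ two distinct channels of Kraus rank at most two give the same data.

By (b), the guarantee of Ref. [1] does not extend to Clifford orbits of arbitrary observables. Part (c) rules out a uniform guarantee of order $rn^2\,\mathrm{polylog}(n)$ for the Pauli-type settings simulated in Ref. [1]. It does not rule out recovery of a fixed channel from those settings.

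## 3 Analytical details and proofs

We use the small ball method of Mendelson and Koltchinskii [12], modified by a weight that selects the settings in which a given difference of channels is visible. Two facts make this work.

First, few weights suffice for all low-rank differences. A weight only has to record the response to a single input vector and the large Pauli coefficients, and both have short descriptions. The descriptions come from multiplicative updates, as in online learning of quantum states [13]. Approximating measurement values at a given amplitude is familiar from work on restricted isometries [14], and Ref. [15] does so by entropic updates.

Second, independent inputs are nearly orthogonal, which removes the logarithm from the non-commutative Khintchine inequality. We prove this with creation and annihilation operators. That technique is classical in the free setting [16], and its truncation to low degrees is developed for matrix concentration in Ref. [17].

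### 3.1 Preliminaries

#### 3.1.1 Normalization

We have $\operatorname{Tr}[AT(\psi)]=\operatorname{Tr}[(A\otimes\psi^{\mathsf T})J(T)]$. Both classes of input laws are closed under transposition. We therefore rename $\psi^{\mathsf T}$ as $\psi$ and let $\mathcal A$ act on Choi matrices. Put
$$a=\frac{\sqrt{n^2-1}}{\|A_0\|_2}A,\qquad x=n\,a\otimes\psi,\qquad S_Z=\operatorname{Tr}(xZ),\qquad \alpha=\frac{\|a\|_1}{n},\qquad\rho=5\sqrt r .$$
The norms of $a$ are deterministic, and
$$\alpha\le\sqrt n,\qquad \alpha\le\|a\|_\infty\le\|a\|_2\le n,\qquad\alpha\|a\|_\infty\le\kappa n.\tag{2}$$
Set $\kappa_*=1$ in case (I) and $\kappa_*=\kappa$ in case (II). For Hermitian $X$ on $\mathbb C^n$ and $Z$ on $\mathbb C^n\otimes\mathbb C^n$, define
$$s(X)^2=\|X\|_2^2+(\operatorname{Tr}X)^2,\qquad N(Z)^2=\|Z\|_2^2+\|\operatorname{Tr}_2Z\|_2^2,$$
$$\mathcal K=\{Z=Z^\dagger:\ \operatorname{Tr}_1Z=0,\ N(Z)=1,\ \|Z\|_1\le\rho\}.$$
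Let $\mathcal P=\{\mathbb 1\}$ if $\psi$ is a 4-design. Otherwise let $\mathcal P$ be the set of all $n^2$ Pauli strings.

#### 3.1.2 Moments

For a permutation $\pi$, let $\operatorname{Tr}_\pi(M)$ be the product of $\operatorname{Tr}M^{l}$ over the cycle lengths $l$ of $\pi$. For Hermitian $X$ and $\pi\in S_4$ we have $|\operatorname{Tr}_\pi(X)|\le s(X)^4$.

**Lemma 5 (Input moments).** Let $X$ be Hermitian, $\xi=n\operatorname{Tr}(\psi X)$, $s=s(X)$ and $t=\max_{P\in\mathcal P}|\operatorname{Tr}PX|$. Then
$$\mathbb E\xi^2=\frac n{n+1}s^2,\qquad\mathbb E[\xi^2\,n\psi]\preceq4s^2\mathbb 1,\qquad\mathbb E\xi^4\lesssim s^2(s^2+t^2)\lesssim ns^4 .$$

*Proof.* The input is a 3-design [2]. This gives the first identity and
$$\mathbb E[\xi^2n\psi]=\frac{n^2}{(n+1)(n+2)}\big(s^2\mathbb 1+2(\operatorname{Tr}X)X+2X^2\big)\preceq4s^2\mathbb 1.$$
Also $t\le\sqrt n\,s$. For a 4-design, $\mathbb E\xi^4\le24s^4$.

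For Clifford-invariant inputs we use the following result of Ref. [3, Sec. 3]. Let $\Pi$ project onto $\mathrm{Sym}^4(\mathbb C^n)$, and let $R=n^{-2}\sum_PP^{\otimes4}$. Then $R$ is a projector commuting with $\Pi$. The ranges of $R\Pi$ and $(\mathbb 1-R)\Pi$ carry inequivalent irreducible representations of the Clifford group, of dimensions $(n+1)(n+2)/6$ and $(n-1)(n+1)(n+2)(n+4)/24$.

By Schur's lemma, $\mathbb E\psi^{\otimes4}=\beta_+R\Pi+\beta_-(\mathbb 1-R)\Pi$ with $0\le\beta_-\lesssim n^{-4}$. Since $\operatorname{Tr}(R\psi^{\otimes4})\le n^{-2}\sum_P(\operatorname{Tr}P\psi)^2=1/n$, we also have $0\le\beta_+\lesssim n^{-3}$. Writing $\langle\cdot\rangle$ for the average over $P$, we obtain
$$\mathbb E\xi^4\lesssim s^4+n\max_{\pi\in S_4}\big\langle|\operatorname{Tr}_\pi(PX)|\big\rangle.$$
Pauli orthogonality gives
$$\langle(\operatorname{Tr}PX)^2\rangle=\frac{\|X\|_2^2}n,\qquad\langle\|XPX\|_2^2\rangle=\frac{\|X\|_2^4}n,\qquad\langle(\operatorname{Tr}PXPX)^2\rangle=\langle(\operatorname{Tr}PX)^4\rangle\le\frac{t^2s^2}n .$$
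The last identity is Parseval's formula for $\operatorname{Tr}PXPX=n^{-1}\sum_{P'}\pm(\operatorname{Tr}P'X)^2$, where the sign records whether $P$ and $P'$ commute. It handles the cycle types $(1,1,1,1)$ and $(2,2)$. For the other three types use
$$|\operatorname{Tr}(PX)^2|\le\|X\|_2^2,\qquad|\operatorname{Tr}(PX)^3|\le\|X\|_2\|XPX\|_2,\qquad|\operatorname{Tr}(PX)^4|\le\|XPX\|_2^2 .$$
By Cauchy–Schwarz, each of these types has average at most $s^4/n$. ∎

**Lemma 6 (Observable moments).** For traceless Hermitian $Y$ and $f(a)\in\{|a|,a^2\}$,
$$\mathbb E(\operatorname{Tr}aY)^2=\|Y\|_2^2,\qquad\mathbb E[(\operatorname{Tr}aY)^2f(a)]\preceq C\|Y\|_2^2\,\frac{\operatorname{Tr}f(a)}n\,\mathbb 1 .$$
If $U$ is a 4-design, then also $\mathbb E(\operatorname{Tr}aY)^4\lesssim\|Y\|_2^4$.

*Proof.* The three expressions have degrees two, three and four in $U\otimes\bar U$, so in each we may take $U$ Haar distributed. The first identity is Schur orthogonality for the adjoint representation.

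For $n\ge4$, the Weingarten formula [18] gives
$$\mathbb E(\operatorname{Tr}aY)^4=\sum_{\pi,\pi'\in S_4}\mathrm{Wg}(\pi^{-1}\pi')\operatorname{Tr}_\pi(a)\operatorname{Tr}_{\pi'}(Y),\qquad|\mathrm{Wg}|\lesssim n^{-4}.$$
This is $\lesssim\|Y\|_2^4$. For $n<4$ that bound is trivial.

The middle claim now follows from Cauchy–Schwarz and $\mathbb E\langle v|f(a)|v\rangle^2\le2(\operatorname{Tr}f(a)/n)^2$ for unit vectors $v$. ∎

For $Z\in\mathcal K$ put $X(a)=\operatorname{Tr}_1[(a\otimes\mathbb 1)Z]$ and $s=s(X(a))$, so that $S_Z=n\operatorname{Tr}(\psi X(a))$. Let $E_j$ run through a Hermitian orthonormal basis and, in addition, $\mathbb 1$. The matrices $Y_j=\operatorname{Tr}_2[(\mathbb 1\otimes E_j)Z]$ are traceless and satisfy
$$s^2=\sum_j(\operatorname{Tr}aY_j)^2\le n^2,\qquad\sum_j\|Y_j\|_2^2=1 .\tag{3}$$
The two lemmas therefore give
$$\mathbb Es^2=1,\qquad\mathbb ES_Z^2=\frac n{n+1},\qquad\mathbb E[s^2|a|]\preceq C\alpha\mathbb 1,\qquad\mathbb E[s^2a^2]\preceq Cn\mathbb 1 .\tag{4}$$
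Since $|S_Z|\le\operatorname{Tr}[(|a|\otimes n\psi)|Z|]$, we also have
$$\mathbb E|S_Z|^3\le4\operatorname{Tr}\big[(\mathbb E[s^2|a|]\otimes\mathbb 1)|Z|\big]\lesssim\rho\alpha .\tag{5}$$

### 3.2 A bound on the minimum conic singular value

**Theorem 7.** With the hypotheses, probabilities and ranges of $q$ of Theorem 3, every Hermitian $Z$ with $\operatorname{Tr}_1Z=0$ and $\|Z\|_1\le\rho\|Z\|_2$ satisfies
$$\|\mathcal A(Z)\|_{\ell_q}\ge c\,m^{1/q}\,\frac{\|A_0\|_2}{n^2}\,\|Z\|_2 .$$

Call a function $w(a,\psi)\ge0$ an *admissible weight* if
$$\mathbb E[w^2x^2]\preceq n^2\mathbb 1\qquad\text{and}\qquad w\le\bar w(a)\ \text{ for some $\bar w$ with }\ \mathbb E\bar w^2\le n .$$
Taking the trace of the first condition gives $\mathbb Ew^2\le4/3$. Our substitute for the marginal tail function is
$$Q_w(Z)=\mathbb E\big[w\min\{|S_Z|,w\}\big].$$
An index $i$ denotes evaluation at the $i$-th setting. The theorem follows from two lemmas, which are proved below.

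**Lemma 8 (Weighted small ball bound).** Fix $\gamma\in(0,1]$ and $K_0\ge1$, on which the constants in this lemma may depend. Let $w\le B$ be admissible, where $B\|a\|_\infty\le K_0\kappa_*\rho n$, and let $m\ge C\kappa_*rn^2$. With probability at least $1-2e^{-cm/B^2}$,
$$\sum_iw_i^2\le4m\qquad\text{and}\qquad\sum_iw_i|S_{Z,i}|\ge\frac{\gamma m}2\quad\text{for all }Z\in\mathcal K\text{ with }Q_w(Z)\ge\gamma .$$

**Lemma 9 (Few weights suffice).** There are universal constants $\gamma,K_0$ such that every ensemble of Clifford type has the following property. There are at most $C$ finite families $\mathcal W_j$ of admissible weights, with those in $\mathcal W_j$ bounded by some $B_j\le K_0\rho\alpha$, such that
$$\ln|\mathcal W_j|\le C\kappa rn^2/B_j^2 ,$$
and each $Z\in\mathcal K$ has $Q_w(Z)\ge\gamma$ for some $w\in\bigcup_j\mathcal W_j$.

*Proof of Theorem 7.* Since $N(Z)\ge\|Z\|_2$, it suffices to bound $(m^{-1}\sum_i|S_{Z,i}|^q)^{1/q}$ below on $\mathcal K$. This quantity increases with $q$.

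In case (I), the weight $w=1$ is admissible, and $B=1$ is allowed in Lemma 8. Lemmas 5 and 6, Eq. (3) and Minkowski's inequality give $\mathbb ES_Z^4\lesssim\mathbb Es^4\lesssim1$. By Paley–Zygmund, $Q_1(Z)\ge c$ on $\mathcal K$. Lemma 8 then proves the claim for $q=1$.

In case (II), Eq. (2) allows us to apply Lemma 8 to every weight from Lemma 9. If the constant in $m\ge C\kappa rn^2$ is large, the total failure probability is at most
$$\sum_j2|\mathcal W_j|e^{-cm/B_j^2}\le\sum_j2e^{-cm/(2B_j^2)}\le e^{-c'm/(rn)},$$
because $B_j^2\lesssim rn$. On the complementary event, Cauchy–Schwarz gives $\sum_iS_{Z,i}^2\ge\gamma^2m/16$ for all $Z\in\mathcal K$. ∎

#### 3.2.1 Upper bound on the weighted mean empirical width

Let $\varepsilon_i$ be independent uniform signs.

**Lemma 10 (Width bound).** If $w\le B$ is admissible, then
$$\mathbb E\Big\|\sum_i\varepsilon_iw_ix_i\Big\|_\infty\lesssim\ell\theta,\qquad\text{where}\quad\theta=n\sqrt m+Bn\|a\|_\infty,\quad\ell=1+\frac{\ln m}{\ln n}.$$

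*Proof.* Put $H_i=w_ix_i$. Then $\|H_i\|_\infty\le\theta$ and $\mathbb E\sum_iH_i^2\preceq\theta^2\mathbb 1$. Let $k=\lceil\ln n\rceil$, and write $i\sim j$ if $i\ne j$ and $|\langle\psi_i|\psi_j\rangle|>1/k$.

Lemma 5, applied to a fixed pure state $X=\phi$, gives $\mathbb P(|\langle\phi|\psi\rangle|>1/k)\lesssim k^8/n^4$. Moreover $\|H_i\|_\infty\le n^2\bar w(a_i)$, and $a_i$ is independent of $\psi_i$. Hence, for each $j$,
$$\mathbb E\Big[\sum_{i\sim j}\|H_i\|_\infty^2\ \Big|\ \psi_j\Big]\lesssim mnk^8\le\frac{\theta^2k^8}n .\tag{6}$$

Call $i$ *heavy* if $\|H_i\|_\infty>\theta/k$, and *light* otherwise. Define
$$\Delta=\max_j\#\{\text{heavy }i\sim j\},\qquad\Lambda=\max_j\sum_{\text{light }i\sim j}\|H_i\|_\infty^2 .$$
Condition on $\psi_j$. The $j$-th count in $\Delta$ is a sum of independent indicators, with mean $\lesssim k^{10}/n\lesssim n^{-1/2}$ by (6). Thus $\mathbb En^{\Delta/2}\le Cm$. The $j$-th sum in $\Lambda$, multiplied by $k^2/\theta^2$, is a sum of independent $[0,1]$ variables with mean $\lesssim1$. Thus $\mathbb E\exp(k^2\Lambda/\theta^2)\le Cm$. By Jensen's inequality,
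$$\mathbb E\Delta\lesssim\ell,\qquad k\,\mathbb E\Lambda\lesssim\ell\theta^2 .\tag{7}$$

We treat the two classes separately, writing $\sum'$ for the sum over one class. Let $V=\|\sum'H_i^2\|_\infty$. Put $M=(2+\Delta)V$ for the heavy class and $M=2V+k\Lambda$ for the light class, and let $u=\mathbb E\sqrt M$. Lemma 12 of Appendix A, applied to the $H_i$ and to the $H_i^2$, gives
$$\mathbb E\Big\|{\sum}'\varepsilon_iH_i\Big\|_\infty\lesssim u,\qquad\mathbb E\Big\|{\sum}'\varepsilon_iH_i^2\Big\|_\infty\lesssim\theta u .$$
Symmetrization now yields $\mathbb EV\le\theta^2+C\theta u$.

For the heavy class, $u^2\le\mathbb E(2+\Delta)\,\mathbb EV$. For the light class, $u^2\le2\mathbb EV+k\mathbb E\Lambda$. In both cases (7) gives $u^2\lesssim\ell(\theta^2+\theta u)$, so $u\lesssim\ell\theta$. ∎

*Proof of Lemma 8.* The first assertion fails with probability at most $e^{-m/B^2}$, by Chernoff's bound for the variables $w_i^2/B^2\in[0,1]$.

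Let $f_Z=\min\{w|S_Z|,w^2\}$ and $\Xi=\sup_{Z\in\mathcal K}\sum_i(Q_w(Z)-f_{Z,i})$. Symmetrization, the contraction principle [19] and Hölder's inequality give
$$\mathbb E\Xi\le2\,\mathbb E\sup_{Z\in\mathcal K}\sum_i\varepsilon_iw_iS_{Z,i}\le2\rho\,\mathbb E\Big\|\sum_i\varepsilon_iw_ix_i\Big\|_\infty\lesssim\rho\ell\theta .$$
Write $m=z\kappa_*rn^2$ with $z\ge1$. Since $\kappa_*rn^2\le n^5$, we have $\ell\lesssim1+\ln z$. Also $\rho\theta/m\le5/\sqrt z+25K_0/z$. Hence $\mathbb E\Xi\le\gamma m/8$ once $z$ exceeds a constant.

Bousquet's inequality [20] implies the following. A supremum $\Xi$ of sums of $m$ i.i.d. centered functions, bounded by $b$ and of variance at most $v$, satisfies
$$\Xi\le2\mathbb E\Xi+\sqrt{2tmv}+2bt$$
with probability at least $1-e^{-t}$. Here $b=B^2$ and $v\le\mathbb Ew^4\le4B^2/3$. Taking $t=c\gamma^2m/B^2$ gives $\Xi\le\gamma m/2$. The second assertion follows because $f_Z\le w|S_Z|$. ∎

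#### 3.2.2 Lower bound on the weighted tail function

We first show that the coefficients $\operatorname{Tr}[(a\otimes P)Z]$ have short approximate descriptions.

**Lemma 11 (Coefficient approximation).** Let $0<\delta\le1$ and $\delta/3\le\zeta\le\rho\alpha$. There is a family $\mathcal T$ of functions $\tau(a,P)$ with
$$\ln|\mathcal T|\le C_\delta\,\kappa rn(\ln n)^2/\zeta^2$$
and the following property. For each traceless Hermitian $Z$ with $\|Z\|_1\le\rho$ there are $\tau\in\mathcal T$ and a density matrix $\omega$ on $\mathbb C^n$ such that, with probability at least $1-\delta n^{-8}$ over $a$, for all $P\in\mathcal P$:

- $\tau(a,P)$ lies between $0$ and $\operatorname{Tr}[(a\otimes P)Z]$;
- $\big|\tau(a,P)-\operatorname{Tr}[(a\otimes P)Z]\big|\le C\zeta\big(1+\operatorname{Tr}(|a|\omega)/\alpha\big)$, with $C$ independent of $\delta$.

*Proof.* Write $Z=\frac\rho2(W_1-W_2)$ with density matrices $W_1,W_2$, by adding the same multiple of $\mathbb 1$ to $2Z_\pm/\rho$. Consider the $4|\mathcal P|$ matrices
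$$h=\frac{a_\pm}{\|a\|_\infty}\otimes\frac{\mathbb 1\pm P}2,\qquad0\preceq h\preceq\mathbb 1,$$
where the two signs are independent. Apply Lemma 13 of Appendix B to $h$, with $a$ random and with $P$ and the signs uniform, taking
$$\lambda=\frac\zeta{2\rho\sqrt{\alpha\|a\|_\infty}}\le\frac12,\qquad\beta=\frac\delta{8n^{10}} .$$
By (2), $\lambda^{-2}\lesssim\kappa rn/\zeta^2$, so the number of pairs of approximants $(\hat W_1,\hat W_2)$ obeys the claimed bound. By a union bound, with probability at least $1-\delta n^{-8}$ over $a$, all $8|\mathcal P|$ pairs $p=\operatorname{Tr}hW_l$, $\hat p=\operatorname{Tr}h\hat W_l$ satisfy $|\sqrt p-\sqrt{\hat p}|\le\lambda$.

On this event $p$ lies in $[(\sqrt{\hat p}-\lambda)_+^2,(\sqrt{\hat p}+\lambda)^2]$, an interval of length at most $4\lambda(\sqrt p+\lambda)$. The coefficient $\operatorname{Tr}[(a\otimes P)Z]$ is $\rho\|a\|_\infty/2$ times a signed sum of eight such numbers $p$. It therefore lies in an interval determined by $(a,P,\hat W_1,\hat W_2)$. Define $\tau(a,P)$ as the point of that interval closest to zero.

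Put $\omega=\operatorname{Tr}_2(W_1+W_2)/2$ and $b=\operatorname{Tr}(|a|\omega)/\alpha$. Each $p$ is at most $2b\alpha/\|a\|_\infty$. The interval thus has length
$$\lesssim\rho\|a\|_\infty\Big(\lambda\sqrt{b\alpha/\|a\|_\infty}+\lambda^2\Big)\le\zeta\sqrt b+\frac{\zeta^2}{\rho\alpha}\lesssim\zeta(1+b).\qquad∎$$

*Proof of Lemma 9.* Fix $Z\in\mathcal K$, and abbreviate $S=S_Z$, $X=X(a)$ and $s=s(X)$. Let $\mu$ be the probability measure on settings with density $S^2/\mathbb ES^2\le\frac32S^2$. Its marginal on $a$ has density $s^2$.

*Step 1: an amplitude window.* We have $\mu(|S|<1/3)\le1/6$. By (5), $\mu(|S|>K_0\rho\alpha)\le1/3$ for a universal $K_0\ge1$. For those $j\ge0$ with $n^{j/4}/3\le K_0\rho\alpha$, put
$$\nu_j=n^{j/4}/3,\qquad B_j=\min\{n^{1/4}\nu_j,\ K_0\rho\alpha\}.$$
Since $\rho\alpha\le5n^{3/2}$, there are at most $C$ such $j$. For one of them, written $(\nu,B)$, the event $E=\{\nu\le|S|\le B\}$ has $\mu(E)\ge c_1$, with $c_1>0$ universal.

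*Step 2: one input vector detects where $s$ is large.* Let $g$ be a standard complex Gaussian vector and $Y_g=\operatorname{Tr}_2[(\mathbb 1\otimes|g\rangle\langle g|)Z]$. This matrix is traceless, and $\operatorname{Tr}aY_g=\langle g|X|g\rangle$.

By Wick's formula, $\langle g|X|g\rangle$ has second moment $s^2$ and fourth moment at most $24s^4$. Paley–Zygmund gives $\mathbb P_g(|\operatorname{Tr}aY_g|\ge s/2)\ge1/50$ for every $a$. By Fubini, with probability at least $c_1/100$ over $g$,
$$\mu\big(E\cap\{|\operatorname{Tr}aY_g|\ge s/2\}\big)\ge c_1/100 .$$
Moreover $\mathbb E_g\|Y_g\|_2^2=\mathbb Es^2=1$ and $\mathbb E_g\|Y_g\|_1\le\|Z\|_1\le\rho$. By Markov's inequality we can choose $g$ so that $Y=c_1Y_g/400$ satisfies, with $c_2=c_1/800$,
$$\|Y\|_2\le1,\qquad\|Y\|_1\le\rho,\qquad\mu(G)\ge c_2\quad\text{for }G=E\cap\{|\operatorname{Tr}aY|\ge c_2s\}.\tag{8}$$

*Step 3: the weight.* Let $\delta\le1/K_0$ be a universal constant, fixed in Step 4. Apply Lemma 11 with $\zeta=\delta\nu$ to $Z$ and to $Y\otimes\mathbb 1/n$, obtaining $(\tau,\omega)$ and $(\tau',\omega')$. Both conclusions hold on an event $\Gamma$ that depends only on $a$ and has probability at least $1-2\delta n^{-8}$. Define
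$$u=|\tau'(a,\mathbb 1)|,\qquad\hat X=\frac1n\sum_{P\in\mathcal P}\tau(a,P)P,\qquad\hat S=n\operatorname{Tr}(\psi\hat X),\qquad\hat s=s(\hat X),$$
$$w=c_0\min\Big\{B,\ u+\min\{|\hat S|,\sqrt n\,\hat s\}\Big\}.\tag{9}$$
On $\Gamma$ the approximate coefficients lie between zero and the true ones. Since $\mathcal P$ is an orthogonal family containing $\mathbb 1$, this implies
$$u\le|\operatorname{Tr}aY|,\qquad\hat s\le s,\qquad s(X-\hat X)\le s .\tag{10}$$

We check admissibility. As $x^2=na^2\otimes n\psi$, Lemmas 5 and 6 and Eq. (4) give
$$\mathbb E[1_\Gamma(u^2+\hat S^2)x^2]\preceq n\,\mathbb E\big[((\operatorname{Tr}aY)^2+4s^2)a^2\big]\otimes\mathbb 1\preceq Cn^2\mathbb 1 .$$
Likewise $\mathbb E[1_\Gamma(u+\sqrt n\,\hat s)^2]\lesssim n$. The complement of $\Gamma$ contributes at most $2n^{-8}B^2n^4\lesssim1$ to either admissibility condition. So $w$ is admissible for a small universal $c_0\le1$, with $\bar w=c_0\min\{B,u+\sqrt n\,\hat s\}$.

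Let $\mathcal W_j$ consist of all admissible functions of the form (9) for the $j$-th window, with $\tau,\tau'\in\mathcal T$. This family does not depend on $Z$, and
$$\ln|\mathcal W_j|\lesssim\frac{\kappa rn(\ln n)^2}{\nu_j^2}\le\frac{\kappa rn^{3/2}(\ln n)^2}{B_j^2}\lesssim\frac{\kappa rn^2}{B_j^2}.$$

*Step 4: the weight dominates $|S|$ on much of $G$.* Let $K\ge1$, and let $\Gamma'$ be the part of $\Gamma$ on which $\operatorname{Tr}[|a|(\omega+\omega')]\le K\alpha$. By (3) and (4),
$$\mu(\Gamma'^{\,c})\le2\delta+C/K .$$
On $\Gamma'$ all approximation errors from Lemma 11 are at most $\zeta'=CK\delta\nu$. We remove two further subsets of $\Gamma'$.

- Where $|S|>2|\hat S|$ and $|S|>K(s+\zeta')$, we have $S^2\le16(S-\hat S)^4/(K(s+\zeta'))^2$. Lemma 5, applied to $X-\hat X$, and (10) give $\mathbb E_\psi(S-\hat S)^4\lesssim s^2(s+\zeta')^2$. This set has $\mu$-measure $\lesssim K^{-2}$.
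- Where $|S|\le2|\hat S|$ and $|\hat S|>K\sqrt n\,\hat s$, we have $S^2\le4\hat S^4/(K^2n\hat s^2)$. Since $\mathbb E_\psi\hat S^4\lesssim n\hat s^4$ and $\hat s\le s$, this set also has $\mu$-measure $\lesssim K^{-2}$.

Choose first $K$ large and then $\delta$ small, both universal, so that the removed measure totals at most $c_2/2$ and $K\zeta'(1+1/c_2)\le\nu/2$. The remaining part $G'$ of $G$ has $\mu(G')\ge c_2/2$.

At each point of $G'$, either $|S|\le2|\hat S|\le2K\min\{|\hat S|,\sqrt n\,\hat s\}$, or, by (8),
$$|S|\le K(s+\zeta')\le K\Big(\frac{u+\zeta'}{c_2}+\zeta'\Big)\le\frac{Ku}{c_2}+\frac{|S|}2 .$$
Also $|S|\le B$ on $G'$. Thus $|S|\le K'w$ on $G'$ for a universal $K'\ge1$, and
$$Q_w(Z)\ge K'^{-2}\,\mathbb E[S^21_{G'}]\ge\frac{c_2}{3K'^2}=:\gamma .\qquad∎$$

### 3.3 Proofs of the reconstruction theorems

The deduction is the usual null space argument [21], which is short for positive matrices.

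*Proof of Theorems 2 and 3.* We first show that each program returns a channel. For the two norm minimizations $T_0$ is feasible, with $\|J(T_0)\|_1=n$ and $\|T_0\|_\diamond=1$. Since $\|J(T)\|_1\le n\|T\|_\diamond$, both give $\|J(\hat T)\|_1\le n=\operatorname{Tr}J(\hat T)$. Hence $J(\hat T)\succeq0$.

Put $Z=J(\hat T-T_0)$ and $\sigma=\sigma_r(T_0)$. For all three programs, $\operatorname{Tr}_1Z=0$ and $\|\mathcal A(Z)\|_{\ell_q}\le2\eta$. Let $\Pi$ project onto $r$ leading eigenvectors of $J(T_0)$, and let $\Pi^\perp=\mathbb 1-\Pi$. Positivity and $\operatorname{Tr}Z=0$ give
$$\|\Pi^\perp Z\Pi^\perp\|_1\le\operatorname{Tr}(\Pi^\perp J(\hat T))+\sigma=-\operatorname{Tr}(\Pi Z)+2\sigma\le\sqrt r\,\|Z\|_2+2\sigma .$$
The matrix $Z-\Pi^\perp Z\Pi^\perp$ has rank at most $2r$ and Frobenius norm at most $\|Z\|_2$. Therefore $\|Z\|_1\le\frac\rho2\|Z\|_2+2\sigma$.

If $\|Z\|_1>\rho\|Z\|_2$, then $\|Z\|_1\le4\sigma$ and $\|Z\|_2\le4\sigma/\sqrt r$. Otherwise $\|Z\|_1\le5\sqrt r\,\|Z\|_2$, and Theorem 7 gives $\|Z\|_2\lesssim n^2\eta/(m^{1/q}\|A_0\|_2)$. In both cases (1) follows from $\|Z\|_p\le\|Z\|_1^{2/p-1}\|Z\|_2^{2-2/p}$. ∎

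### 3.4 Proof of the lower bounds

Every Hermitian $Z$ with $\operatorname{Tr}_1Z=0$ is proportional to a difference of channels. Indeed, for small $\lambda>0$ let $|v\rangle$ purify $\mathbb 1-\lambda\operatorname{Tr}_1Z_+$. Then
$$J_\pm=\lambda Z_\pm+|v\rangle\langle v|\tag{11}$$
are Choi matrices of channels, and $J_+-J_-=\lambda Z$.

*Proof of Proposition 4.* (a) The isometries $\mathbb C^n\to\mathbb C^{nr}$ with linearly independent Kraus operators form a manifold of dimension $2rn^2-n^2$, on which $\mathrm U(r)$ acts freely. The quotient parametrizes the channels of Kraus rank $r$. Invariance of domain gives $m\ge2rn^2-n^2-r^2\ge rn^2/2$.

(b) Take $A_0=P_0+tD_0$, where
$$P_0=\sigma_z\otimes\mathbb 1,\qquad D_0=|0\cdots00\rangle\langle0\cdots00|-|0\cdots01\rangle\langle0\cdots01| .$$
Then $\operatorname{Tr}P_0D_0=0$, $\|A_0\|_2^2=n+2t^2$, $\|A_0\|_1=n-2+2t$ and $\|A_0\|_\infty=1+t$. This gives $t/3\le\kappa\le4t$. Write $A_i=P_i+tD_i$ accordingly.

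Let $r_0$ be the largest power of two not exceeding $r$, and let $Y=r_0^{-1/2}\sigma_z\otimes\mathbb 1_{r_0/2}\otimes|0\rangle\langle0|$ on $\mathbb C^n$. Define
$$Z_0=Y\otimes|0\rangle\langle0|,\qquad\xi_i=\operatorname{Tr}[(P_i\otimes\psi_i)Z_0],\qquad Z_1=\frac1{2t}\sum_i\xi_i\,D_i\otimes\psi_i,\qquad Z=Z_0-Z_1 .$$
Then $\operatorname{Tr}_1Z=0$ and $\|Z_0\|_2=1$.

The variable $(\operatorname{Tr}P_iY)^2$ takes only the values $0$ and $r_0$, and its mean is $n/(n^2-1)$. Thus $\mathbb E|\xi_i|\lesssim1/(n^2\sqrt r)$ and $\mathbb E\xi_i^2\lesssim n^{-3}$. The summands of $Z_1$ are centered, by Schur orthogonality and $\operatorname{Tr}P_0D_0=0$. Hence
$$\mathbb E\|Z_1\|_1\lesssim\frac m{tn^2\sqrt r}\le\delta\sqrt r,\qquad\mathbb EN(Z_1)^2\lesssim\frac m{t^2n^3}\le\delta .$$
The second bound also holds for the sum $Z_1^{(j)}$ without its $j$-th term.

Since $\operatorname{Tr}A_jD_j=2t$, that term cancels $\xi_j$ in the $j$-th measurement:
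$$\mathcal A(Z)_j=t\operatorname{Tr}[(D_j\otimes\psi_j)Z_0]-\operatorname{Tr}[(A_j\otimes\psi_j)Z_1^{(j)}].$$
The matrix $Z_1^{(j)}$ is independent of the $j$-th setting. The second moment formula in (4), used for $D_0$ and for $A_0$, gives $\mathbb E\mathcal A(Z)_j^2\lesssim(t^2+\delta n)/n^4\lesssim\delta/n^3$.

By Markov's inequality, with probability at least $0.9$ the three quantities
$$\|Z_1\|_1/\sqrt r,\qquad\|Z_1\|_2,\qquad n^2\|\mathcal A(Z)\|_{\ell_2}/(\sqrt m\,\|A_0\|_2)$$
are all at most $C\sqrt\delta$. The matrix $Z_0$ has $r_0/2\le r-1$ eigenvalues of each sign. By Weyl's inequalities, both channels (11) then have model mismatch at most $\lambda\|Z_1\|_1$.

Both channels are consistent with $y=\mathcal A(J_+)$ and $\eta=\lambda\|\mathcal A(Z)\|_{\ell_2}$. If the error bound held for both, the triangle inequality would give $1-C\sqrt\delta\le\|Z\|_2\le4C'C\sqrt\delta$. This is false for small $\delta$.

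(c) Let $|0\rangle$ be the all-zero state. The matrices
$$Z=|0,0\rangle\langle z|+|z\rangle\langle0,0|,\qquad z\in|0\rangle^\perp\otimes\mathbb C^n,$$
satisfy $\operatorname{Tr}_1Z=0$ and form a real space of dimension $2n(n-1)\ge n^2$. A setting constrains this space only if $\langle0|\psi_i\rangle\ne0$, which has probability $(5/6)^L$. By Markov's inequality, with probability at least $0.9$ fewer than $n^2$ settings do so. Then some nonzero $Z$ of this form lies in $\ker\mathcal A$, and the channels (11) have Kraus rank at most two. ∎

## 4 Conclusion and outlook

### 4.1 Conclusion

In the ancilla-free model, $\Theta(rn^2)$ expectation values are necessary and sufficient for uniform, stable and robust recovery of channels of Kraus rank $r$. This rate is attained by all 4-generic ensembles, and by stabilizer inputs with Pauli observables.

### 4.2 Outlook

*General inputs.* The observables may come from any unitary 3-design, but Lemma 5 uses fourth moments of the inputs. Our proof does not cover inputs from arbitrary 3-designs.

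*Constants.* Ref. [1] observes recovery from about $5rn^2$ Haar-random settings in small dimensions. We have not optimized our constants, and the exact threshold for Clifford measurements remains to be determined.

## Appendices

### A A Khintchine inequality for nearly orthogonal inputs

**Lemma 12.** Let $H_i=b_i\otimes\psi_i$ be finitely many fixed Hermitian matrices on $\mathbb C^n\otimes\mathbb C^n$, with pure states $\psi_i$. Let $k=\lceil\ln n\rceil$, and write $i\sim j$ if $i\ne j$ and $|\langle\psi_i|\psi_j\rangle|>1/k$. Put
$$V=\Big\|\sum_iH_i^2\Big\|_\infty,\qquad\Delta=\max_j\#\{i:i\sim j\},\qquad\Lambda=\max_j\sum_{i\sim j}\|H_i\|_\infty^2 .$$
Then $\mathbb E\|\sum_i\varepsilon_iH_i\|_\infty\le2e\sqrt M$, where $M=2V+\min\{\Delta V,k\Lambda\}$.

*Proof.* Expand vector-valued functions of the signs as $F=\sum_IF_I\prod_{i\in I}\varepsilon_i$, so that $\mathbb E|F|^2=\sum_I|F_I|^2$. Multiplication by $H=\sum_i\varepsilon_iH_i$ equals $\mathcal C+\mathcal C^\dagger$, where
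$$(\mathcal CF)_I=\sum_{i\in I}H_iF_{I\setminus i}.$$
Let $F$ have degree at most $k-1$. The vector $H_iF_{I\setminus i}$ lies in $\mathbb C^n\otimes|\psi_i\rangle$. The inner product of two such vectors is at most $|\langle\psi_i|\psi_j\rangle|$ times the mean of their squared norms in modulus. For $|I|\le k$ this gives
$$|(\mathcal CF)_I|^2\le\sum_{i\in I}\big(2+\#\{j\in I:j\sim i\}\big)\,|H_iF_{I\setminus i}|^2 .$$
Summing over $I$ and substituting $I'=I\setminus i$, we get
$$\mathbb E|\mathcal CF|^2\le\sum_{I'}\sum_{i\notin I'}\big(2+\#\{j\in I':j\sim i\}\big)|H_iF_{I'}|^2\le M\,\mathbb E|F|^2 .$$
In the last step one either bounds the count by $\Delta$, or sums first over $i\sim j$ for each of the fewer than $k$ elements $j\in I'$.

The compression of $\mathcal C+\mathcal C^\dagger$ to degree at most $k$ therefore has norm at most $2\sqrt M$. For a constant unit vector $v$, the function $H^lv$ has degree at most $l$, so $\mathbb E|H^kv|^2\le(4M)^k$. Summing over a basis gives $\mathbb E\operatorname{Tr}H^{2k}\le n^2(4M)^k$. The claim follows from $n^{1/k}\le e$. ∎

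### B Short descriptions of quantum states

**Lemma 13.** Let $h$ be a random $D\times D$ matrix with $0\preceq h\preceq\mathbb 1$, where $D\ge2$, and let $\lambda,\beta\in(0,1/2]$. Write $d_h(W,W')=|\sqrt{\operatorname{Tr}hW}-\sqrt{\operatorname{Tr}hW'}|$. There is a set $\mathcal F$ of density matrices with
$$\ln|\mathcal F|\lesssim\lambda^{-2}\ln D\,\ln\frac D{\lambda\beta}$$
such that every density matrix $W$ has some $\hat W\in\mathcal F$ with $\mathbb P(d_h(W,\hat W)>\lambda)\le\beta$.

*Proof.* We first construct a finite test set. Take a $(\lambda/8)^2$-net $\mathcal N$ of the density matrices in trace norm, with $\ln|\mathcal N|\lesssim D^2\ln(1/\lambda)$. Draw $\lceil2\beta^{-1}\ln|\mathcal N|\rceil+1$ independent copies of $h$. With positive probability they meet every set $\{d_h(W,W')>3\lambda/4\}$ with $W,W'\in\mathcal N$ that has probability greater than $\beta$. Fix such a sample $\Omega$.

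Moving one argument to a nearest net point changes $d_h$ by at most $\lambda/8$. So for all density matrices $W,W'$,
$$\mathbb P(d_h(W,W')>\lambda)>\beta\quad\Longrightarrow\quad d_h(W,W')>\lambda/2\ \text{ for some }h\in\Omega .$$

Given $W$, start from $\hat W=\mathbb 1/D$. As long as some $h\in\Omega$ has $d_h(W,\hat W)>\lambda/2$, put $p=\operatorname{Tr}hW$ and $\hat p=\operatorname{Tr}h\hat W$. Choose $\vartheta=\pm2^{-j}$ with the sign of $p-\hat p$ and
$$\frac{|p-\hat p|}{4(p+\hat p)}<|\vartheta|\le\frac{|p-\hat p|}{2(p+\hat p)} .$$
Then $\lambda^2/32<|\vartheta|\le1/2$. Replace $\hat W$ by $\exp(\ln\hat W+\vartheta h)$, normalized to unit trace.

By the Golden–Thompson inequality and $e^{\vartheta h}\preceq\mathbb 1+(\vartheta+\vartheta^2)h$, the relative entropy $\operatorname{Tr}W(\ln W-\ln\hat W)$ decreases by at least
$$\vartheta(p-\hat p)-\vartheta^2\hat p\ge\frac{(p-\hat p)^2}{8(p+\hat p)}\ge\frac{(\sqrt p-\sqrt{\hat p})^2}8>\frac{\lambda^2}{32}.$$
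It starts at no more than $\ln D$ and stays nonnegative. The procedure therefore stops within $32\lambda^{-2}\ln D$ steps, and its output has the required property. Each step has $O(|\Omega|\ln(1/\lambda))$ possible choices of $(h,\vartheta)$. Take $\mathcal F$ to be the set of all possible outputs. ∎
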